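\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\pop}{pop}

\begin{document}
\title{On the limits of monotonicity in multi-issue problems with crossed claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how closely a Pareto efficient rule for problems with crossed claims can approach resource monotonicity and population monotonicity. A failure is measured by the factor by which an award falls when resources grow or other claimants leave. Fix, up to renaming, who claims which issues after the change. For both kinds of change, the least worst-case factor is exactly the \emph{width} of this structure: the largest number of claimants who share an issue and whose sets of issues are pairwise incomparable. One extension of the proportional rule attains the width on every structure. If instead at most $n\ge4$ claimants are present before a departure, the least factor lies between $\lfloor n^2/4\rfloor/n$ and $n/4+1$. Finally, for efficient rules that treat equals equally and are non-manipulable by splitting, either of the other two axioms that characterize the constrained proportional awards rule makes both factors infinite.
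\end{abstract}

\section{Introduction}\label{intro}

In a bankruptcy problem, a divisible resource is shared among agents whose claims exceed it (O'Neill, 1982; Aumann and Maschler, 1985). The usual rules for these problems, the proportional rule among them, respect two principles of solidarity. Nobody loses when the resource grows, and nobody loses when other claimants withdraw. These principles are called resource monotonicity and population monotonicity (see Thomson, 2019).

Acosta-Vega et al.\ (2021) introduced multi-issue problems with crossed claims. Here there are several resources, or issues, and the single award of each claimant is charged to every issue that she claims. Acosta-Vega et al.\ (2022a) extended the proportional rule to this model. They characterized their constrained proportional awards rule (CPA) by Pareto efficiency, equal treatment of equals, guaranteed minimum award, consistency, and non-manipulability by splitting. Priority rules were studied in Acosta-Vega et al.\ (2022b). Neither solidarity principle is among the five axioms, and it is natural to ask how much solidarity another rule could offer.

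Conflicts between efficiency and solidarity are well known in neighboring models. For resource monotonicity, see Luce and Raiffa (1957) and Legrand and Touati (2007, Theorem 6) on convex utility sets, and Ghodsi et al.\ (2011) on multi-resource sharing. The closest quantitative work concerns bargaining with a variable population. The Kalai--Smorodinsky solution is population monotonic, but only weakly Pareto optimal (Thomson, 1983). Thomson and Lensberg (1983) and Thomson (1987) bound the proportional losses and gains of an agent when others arrive, in particular under the solution of Nash (1950). Shen et al.\ (2021) prove related robustness properties of Nash welfare for added constraints. We know of no earlier work that finds the best factor over all Pareto efficient rules for crossed claims.

In this paper we find that factor. Call the \emph{width} of a problem the largest number of claimants who share an issue and whose sets of issues are pairwise incomparable under inclusion. We prove the following.
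\begin{enumerate}
\item Fix the structure of the problem after the change, up to renaming. Then the best factor for each of the two principles is exactly the width (Theorem \ref{thm:width}). Hence, with $m$ issues after the change, it is $\binom{m-1}{\lfloor (m-1)/2\rfloor}$. Exact monotonicity is possible precisely on the structures in which any two sets of issues are nested or disjoint.
\item If at most $n\ge4$ claimants are present before a departure, the best factor lies between $\lfloor n^2/4\rfloor/n$ and $n/4+1$ (Theorem \ref{thm:n}).
\item The rules giving these upper bounds satisfy three of the five axioms: Pareto efficiency, equal treatment of equals, and non-manipulability by splitting. Adding either of the other two makes both factors infinite, already with at most six claimants (Theorem \ref{thm:axioms}). In particular, both are infinite for CPA.
\end{enumerate}
The lower bounds in 1 and 2 assume only Pareto efficiency. The upper bound in 2 adapts to non-manipulable rules the kind of estimate that Thomson (1987) gives for the Nash solution, and we do not claim that estimate for the plain Nash solution as new. What is new is that no efficient rule does essentially better.

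Section \ref{model} recalls the model, and Section \ref{rules} defines two rules. Section \ref{properties} states the axioms and proves the upper bounds. Section \ref{lower} proves the lower bounds. Section \ref{conc} concludes.

\section{Multi-issue allocation problems with crossed claims}\label{model}

A \emph{problem} is a tuple $P=(\mathcal I,N,E,c,\alpha)$. The issues $\mathcal I$ and the claimants $N$ are finite nonempty sets, whose elements are named by positive integers. We use other symbols for these names when convenient. Issue $i$ has amount $e_i>0$, and $E=(e_i)_{i\in\mathcal I}$. Claimant $j$ has a claim $c_j>0$ and a nonempty set of issues $\alpha(j)\subseteq\mathcal I$. Every issue is scarce, that is, $\sum_{j:i\in\alpha(j)}c_j>e_i$. The family of these problems is $\mathcal{MAC}$. Positivity is only a convenience: a claimant with a zero claim, or with an issue of amount zero, receives nothing and can be ignored.

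A vector $x\in\mathbb R^N$ is \emph{feasible} if
\[
0\le x_j\le c_j\quad(j\in N),\qquad \sum_{j:i\in\alpha(j)}x_j\le e_i\quad(i\in\mathcal I).
\]
An issue is \emph{exhausted} if its inequality is an equality. A \emph{rule} $R$ selects a feasible vector $R(P)$ for every $P\in\mathcal{MAC}$. It may depend on the names of the claimants and of the issues.

The \emph{structure} of $P$ is $\Gamma=(\mathcal I,N,\alpha)$. In a structure every issue has at least one claimant. Two structures are \emph{isomorphic} if they differ only by a renaming of claimants and issues. The \emph{type} of claimant $j$ is the set $\alpha(j)$. We write $\mathcal T$ for the set of types that occur, and $C_S=\sum_{j:\alpha(j)=S}c_j$ for the total claim of type $S$.

\begin{definition}
The \emph{width} $w(\Gamma)$, also written $w(P)$, is the largest number of types that contain a common issue and none of which is contained in another.
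\end{definition}

We compare problems in two ways. A pair $(P,P')$ of problems in $\mathcal{MAC}$ is a \emph{resource pair} if they differ only in their amounts and $E\le E'$. It is a \emph{population pair} if $P'$ is obtained from $P$ by deleting some claimants, together with the issues that are left without claimants. In that case all remaining amounts, claims and types are unchanged, and we call $P'$ a \emph{subproblem} of $P$. In both cases $P'$ is the more favorable problem for the claimants in it.

\section{Two extensions of the proportional rule to $\mathcal{MAC}$ problems}\label{rules}

Both rules first choose a vector $X\in\mathbb R^{\mathcal T}$ that is \emph{feasible for the types}:
\[
0\le X_S\le C_S\quad(S\in\mathcal T),\qquad \sum_{S\ni i}X_S\le e_i\quad(i\in\mathcal I).
\]
They then divide proportionally within each type, so that claimant $j$ of type $S$ receives $c_jX_S/C_S$.

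The first rule is based on the amount that type $S$ could obtain if all types strictly contained in $S$ were paid in full and all other types were absent:
\begin{equation}\label{eq:h}
h_S=\max\Big\{0,\ \min\Big\{C_S,\ \min_{i\in S}\Big(e_i-\sum_{T\in\mathcal T:\ i\in T\subsetneq S}C_T\Big)\Big\}\Big\}.
\end{equation}

\begin{definition}
The \emph{constrained nested awards rule} (CNA) chooses $X$ as follows.
\begin{itemize}
\item[] \emph{Step 1.} Set $X_S=h_S/w(P)$ for every type $S$.
\item[] \emph{Step 2.} Take the types in order of increasing cardinality, breaking ties lexicographically. At the turn of $S$, raise $X_S$ as far as feasibility allows, keeping the other coordinates fixed.
\end{itemize}
\end{definition}

We use the theorem of Dilworth (1950): a finite partially ordered set with no more than $w$ pairwise incomparable elements can be partitioned into at most $w$ chains.

\begin{proposition}\label{prop:sandwich}
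The vector in Step 1 is feasible for the types, and the final vector satisfies
\[
h_S/w(P)\le X_S\le h_S\qquad(S\in\mathcal T).
\]
\end{proposition}
\begin{proof}
Fix an issue $i$ and a chain $S_1\subsetneq\dots\subsetneq S_p$ of types that contain $i$. If $S_q$ is the last type in the chain with $h_{S_q}>0$, then
\[
h_{S_q}\le e_i-\sum_{r<q}C_{S_r}\le e_i-\sum_{r<q}h_{S_r}.
\]
So $h$ sums to at most $e_i$ along the chain. By Dilworth's theorem, the types containing $i$ can be partitioned into at most $w(P)$ chains. Hence $\sum_{S\ni i}h_S\le w(P)e_i$. Since also $h_S\le C_S$, the vector in Step 1 is feasible.

Step 2 only raises coordinates, which gives the lower bound. The upper bound is clear if $X_S$ is not raised. If it is raised, no issue of $S$ was exhausted before the turn of $S$. Every type $T\subsetneq S$ had an earlier turn, which ended with none of its issues exhausted. Thus $X_T=C_T$. Feasibility of the final vector now gives
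\[
X_S\le C_S,\qquad X_S\le e_i-\sum_{T:\ i\in T\subsetneq S}C_T\quad(i\in S),
\]
so $X_S\le h_S$.
\end{proof}

The second rule applies the solution of Nash (1950) to the types.

\begin{definition}
The \emph{Nash proportional rule} (NP) chooses the vector $X$ that maximizes $\sum_{S\in\mathcal T}\log X_S$ among the vectors feasible for the types.
\end{definition}

The feasible set is compact and convex and contains a positive vector. So the maximizer exists, is unique and is positive. Differentiating at $X$ in the direction of any feasible $Y$ gives the familiar inequality of proportional fairness (Kelly et al., 1998):
\begin{equation}\label{eq:foc}
\sum_{S\in\mathcal T}\frac{Y_S}{X_S}\le|\mathcal T|.
\end{equation}

\section{Properties}\label{properties}

We first recall the five axioms by which Acosta-Vega et al.\ (2022a) characterize CPA.

\begin{axiom}[PEFF]
\emph{Pareto efficiency.} No feasible $x\ne R(P)$ satisfies $x\ge R(P)$.
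\end{axiom}

Equivalently, every claimant who receives less than her claim has an exhausted issue. We always use the axiom in this form.

\begin{axiom}[ETE]
\emph{Equal treatment of equals.} Claimants with the same type and the same claim receive the same award.
\end{axiom}

\begin{axiom}[GMA]
\emph{Guaranteed minimum award.} For $i\in\mathcal I$, let $P^i$ be the one-issue problem formed by $i$ and its claimants. Then $R_j(P)\ge\min_{i\in\alpha(j)}R_j(P^i)$ for every $j$.
\end{axiom}

\begin{axiom}[CONS]
\emph{Consistency.} Suppose that some claimants leave with their awards, which are deducted from their issues, and that issues without claimants are deleted. If the resulting problem is in $\mathcal{MAC}$, the remaining claimants receive the same awards as before.
\end{axiom}

\begin{axiom}[NMS]
\emph{Non-manipulability by splitting.} Suppose that some claimants are each replaced by a group that includes her, consists of claimants of her type, and has her claim as its total claim. Then each group receives in total the award of the claimant it replaces.
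\end{axiom}

Next we measure failures of solidarity. For a resource pair or a population pair $(P,P')$, the \emph{loss factor} of $R$ is
\[
L_R(P,P')=\max_{j\in N'}\frac{R_j(P)}{R_j(P')},
\]
where $N'$ is the set of claimants of $P'$. We set $0/0=1$ and $a/0=\infty$ for $a>0$. Resource monotonicity and population monotonicity say that $L_R\le1$ on the corresponding pairs.

\begin{definition}
For a structure $\Gamma$, let $\res(R,\Gamma)$ be the supremum of $L_R(P,P')$ over the resource pairs in which the structure of $P'$ is isomorphic to $\Gamma$. Let $\pop(R,\Gamma)$ be the same supremum over population pairs. Let $\pop_n(R)$ be the supremum over the population pairs in which $P$ has at most $n$ claimants.
\end{definition}

\begin{theorem}\label{thm:upper}
CNA and NP satisfy PEFF, ETE and NMS, and they coincide with the proportional rule on one-issue problems. Moreover:
\begin{enumerate}
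\item $L_{CNA}(P,P')\le w(P')$ for every resource pair and every population pair.
\item If $P$ has $n$ claimants, then $L_{NP}(P,P')\le n$ for every resource pair, and
\[
L_{NP}(P,P')\le\min\{n/4+1,\ d+2\}
\]
for every population pair in which $d$ claimants leave.
\end{enumerate}
\end{theorem}
\begin{proof}
Under CNA, each type ends its turn fully paid or with an exhausted issue, and this remains true afterwards. Under NP, the objective is strictly increasing. So both rules satisfy PEFF. The vector $X$ depends on the claimants only through the types and their total claims, and division within a type is proportional. This gives ETE and NMS. With one issue there is one type, which receives the whole amount, so we obtain the proportional rule.

In the rest of the proof, primes refer to $P'$.

1. In passing from $P$ to $P'$, each expression $e_i-\sum_TC_T$ in \eqref{eq:h} can only increase, and $C_S$ can only decrease. Therefore $h_S/C_S\le h'_S/C'_S$ for every $S\in\mathcal T'$. By Proposition \ref{prop:sandwich}, a claimant $j\in N'$ of type $S$ has
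\[
CNA_j(P)\le\frac{c_jh_S}{C_S}\le\frac{c_jh'_S}{C'_S}\le w(P')\,CNA_j(P').
\]

2. For a resource pair, $X$ is feasible in $P'$. So \eqref{eq:foc} gives $X_S/X'_S\le|\mathcal T|\le n$.

For a population pair, put $\tau=|\mathcal T|$ and $k=|\mathcal T'|$. For $S\in\mathcal T'$, put $z_S=X'_S/X_S$ and $Y_S=\min\{X_S,C'_S\}$. The vector $X'$, extended by zeros, is feasible in $P$, and $Y$ is feasible in $P'$. By \eqref{eq:foc},
\[
\sum_{S\in\mathcal T'}z_S\le\tau,\qquad\sum_{S\in\mathcal T'}\frac{Y_S}{X'_S}\le k.
\]
Let $j\in N'$ have type $S_0$. Since $X_{S_0}C'_{S_0}/C_{S_0}\le Y_{S_0}$, we have
\begin{equation}\label{eq:ratio}
\frac{NP_j(P)}{NP_j(P')}\le\frac{Y_{S_0}}{X'_{S_0}}\le k-\sum_{S\in\mathcal T'\setminus\{S_0\}}\frac{Y_S}{X'_S}.
\end{equation}
For every $S\in\mathcal T'$,
\[
Y_S/X'_S\ge\min\{1/z_S,1\}\ge1-z_S/4 .
\]
Hence the right side of \eqref{eq:ratio} is at most $1+\tau/4\le1+n/4$.

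If type $S$ has lost no member, then $Y_S=X_S$, and so $Y_S/X'_S=1/z_S\ge2-z_S$. For the other types in $\mathcal T'$, say $g$ of them, we use $Y_S/X'_S\ge1-z_S$. The right side of \eqref{eq:ratio} is then at most
\[
k-2(k-1)+g+\tau=2+g+(\tau-k).
\]
Here $g+(\tau-k)$ is the number of types of $P$ that lost a member, which is at most $d$.
\end{proof}

These proofs do not use scarcity. The bounds therefore also hold when some issues are not scarce, provided that those issues are kept in the description of the problem.

\section{Lower bounds}\label{lower}

An efficient rule can protect one group of claimants against newcomers by giving that group priority. Our constructions make several groups compete, so that they cannot all be protected. To \emph{glue} several problems, we take disjoint copies of them and identify some issues that belong to different copies and have the same amount. These issues are \emph{shared}. They keep that amount and are claimed by all their former claimants. The other issues are \emph{private}. The glued problem is in $\mathcal{MAC}$, and each copy is a subproblem of it.

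We first remove the dependence of a rule on names. Fix an integer $M$, and let $P$ have at most $M$ claimants and at most $M$ issues. Rename its claimants and its issues by independent, uniformly random injections into $\{1,\dots,M\}$, and apply $R$. Let $\bar R_j(P)$ be the expected award of the renamed claimant $j$. In each proof below, $M$ is fixed large enough for all the problems that occur.

\begin{lemma}\label{lem:avg}
Let $R$ satisfy PEFF.
\begin{enumerate}
\item $\bar R$ commutes with renaming, and $\bar R(P)$ is a convex combination of Pareto efficient allocations of $P$.
\item If $(P,P')$ is a population pair and $L_R\le\rho<\infty$ on every renaming of this pair, then $\bar R_j(P)\le\rho\bar R_j(P')$ for all $j\in N'$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement follows from the definition. For the second, the restriction of a uniformly random injection to a subset is uniformly random. So it suffices to average the inequality for $R$ over all renamings of $P$.
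\end{proof}

By the first statement, a linear inequality that holds for all efficient allocations of $P$ also holds for $\bar R(P)$.

\begin{theorem}\label{thm:width}
For every structure $\Gamma$ and every rule $R$ that satisfies PEFF,
\[
\res(R,\Gamma)\ge w(\Gamma)\qquad\text{and}\qquad\pop(R,\Gamma)\ge w(\Gamma).
\]
CNA attains equality in both, for every $\Gamma$.
\end{theorem}
\begin{proof}
The last statement follows from the two inequalities and Theorem \ref{thm:upper}.

Let $\Gamma$ have $n$ claimants and $m$ issues, and let $w=w(\Gamma)$. Choose a set $J$ of $w$ claimants who share an issue and have pairwise incomparable types. Fix $0<\varepsilon<1/n$, and define a problem $P'$ with structure $\Gamma$ as follows. The members of $J$ claim $2$, and the other claimants claim $\varepsilon$. An issue has amount $1$ if some member of $J$ claims it, and amount $\varepsilon/2$ otherwise. Then $P'\in\mathcal{MAC}$, and every feasible allocation gives $J$ a total of at most $1$.

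\emph{Resources.} Choose $j\in J$ with $R_j(P')\le1/w$. Obtain $P$ from $P'$ by setting the amount of every issue outside $\alpha(j)$ to $\varepsilon/2$. Every other member of $J$ claims such an issue. So in $P$ every claimant other than $j$ receives at most $\varepsilon$. Claimant $j$ is not fully paid, so one of her issues is exhausted, and $R_j(P)\ge1-n\varepsilon$. Thus $L_R(P,P')\ge w(1-n\varepsilon)$. Now let $\varepsilon\to0$.

\emph{Population.} Suppose that $\rho=\pop(R,\Gamma)$ is finite. Fix a positive integer $t$ and take $M\ge t\max\{n,m\}$. Choose $j\in J$ with $\bar R_j(P')\le1/w$. Obtain $P$ by gluing $t$ copies of $P'$, where each issue outside $\alpha(j)$ is shared by all the copies. Let $j_1,\dots,j_t$ be the copies of $j$.

Let $x$ be an efficient allocation of $P$. Each $j_s$ is not fully paid, and all her issues are private and have amount $1$. One of them is exhausted, so her copy receives at least $1$ in total. Every copy of a member of $J\setminus\{j\}$ claims a shared issue. There are at most $m$ shared issues, so all these claimants together receive at most $m$. The copies of the claimants outside $J$ receive at most $tn\varepsilon$ in total. Therefore
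\[
\sum_{s=1}^tx_{j_s}\ge t-m-tn\varepsilon .
\]
By Lemma \ref{lem:avg},
\[
t-m-tn\varepsilon\le\sum_{s=1}^t\bar R_{j_s}(P)\le t\rho/w .
\]
Hence $\rho\ge w(1-m/t-n\varepsilon)$. Let $t\to\infty$ and $\varepsilon\to0$.
\end{proof}

\begin{corollary}\label{cor:sperner}
Among rules that satisfy PEFF, the following hold for resource pairs and for population pairs alike.
\begin{enumerate}
\item Some rule has loss factor at most $1$ whenever the structure of $P'$ is isomorphic to $\Gamma$ if and only if any two types of $\Gamma$ are nested or disjoint.
\item The least worst-case loss factor over the pairs in which $P'$ has $m$ issues is
\[
\binom{m-1}{\lfloor(m-1)/2\rfloor}.
\]
\item The least worst-case loss factor over the pairs in which $P'$ has $k$ claimants is $k$.
\end{enumerate}
\end{corollary}
\begin{proof}
The condition in 1 says that $w(\Gamma)=1$.

For 2, recall the theorem of Sperner (1928): a set with $r$ elements has at most $\binom r{\lfloor r/2\rfloor}$ pairwise incomparable subsets. Apply it after removing the common issue from the types. Equality holds when the types are all the sets formed by one fixed issue and $\lceil(m-1)/2\rceil$ others.

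For 3, the width is at most $k$. It equals $k$ when each claimant has one issue of her own and one issue common to all.
\end{proof}

The population bound in Theorem \ref{thm:width} lets arbitrarily many claimants leave. When the initial population is bounded, the answer is different.

\begin{theorem}\label{thm:n}
For every $n\ge4$,
\[
\frac{\lfloor n^2/4\rfloor}{n}\le\inf_{R\text{ satisfies PEFF}}\pop_n(R)\le\pop_n(NP)\le\frac n4+1 .
\]
The lower bound needs only problems with at most $n+1$ issues. If instead at most $d\ge2$ claimants leave, from a population of any size, the least worst-case loss factor of an efficient rule lies between $d/2$ and $d+2$.
\end{theorem}
\begin{proof}
The upper bounds are in Theorem \ref{thm:upper}.

For $k\ge2$, let $P_k$ have claimants $1,\dots,k$ and issues $o,1,\dots,k$. Claimant $j$ claims every issue except issue $j$. All claims are $2$ and all amounts are $1$. Because of issue $o$, the awards sum to at most $1$.

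Let $R$ satisfy PEFF, and let $k,l\ge2$. Choose a claimant $u$ of $P_k$ with $\bar R_u(P_k)\le1/k$, and a claimant $v$ of $P_l$ with $\bar R_v(P_l)\le1/l$. Glue $P_k$ and $P_l$ by identifying issue $u$ of the first with issue $v$ of the second. The resulting problem $P$ has $k+l$ claimants and $k+l+1$ issues. Its only shared issue is claimed by everybody except $u$ and $v$.

In an efficient allocation $x$ of $P$, claimant $u$ has an exhausted issue, and this issue is private. So the first copy receives at least $1$. The same holds for $v$ and the second copy. The claimants other than $u$ and $v$ receive at most $1$ together, because of the shared issue. Hence $x_u+x_v\ge1$.

If $L_R\le\rho$ on all renamings of the pairs $(P,P_k)$ and $(P,P_l)$, Lemma \ref{lem:avg} gives
\[
1\le\bar R_u(P)+\bar R_v(P)\le\rho\Big(\frac1k+\frac1l\Big),
\qquad\text{so}\qquad\rho\ge\frac{kl}{k+l}.
\]
Take $k=\lfloor n/2\rfloor$ and $l=\lceil n/2\rceil$ for the first statement, and $k=l=d$ for the last.
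\end{proof}

Corollary \ref{cor:sperner} counts only the issues that remain after a departure. The growth is still exponential when all the initial issues are counted.

\begin{proposition}\label{prop:issues}
Let $R$ satisfy PEFF and let $r\ge1$ be an integer. The supremum of $L_R(P,P')$ over the population pairs in which $P$ has $9r+8$ issues is at least $\frac12\exp(r/8)$.
\end{proposition}
\begin{proof}
Let $P'$ have an issue $o$ and issues $(p,a)$ for $1\le p\le r$ and $a\in\{0,1\}$. Its claimants are the vectors $\sigma\in\{0,1\}^r$, and $\sigma$ claims $o$ and all the issues $(p,\sigma_p)$. All claims are $2$ and all amounts are $1$. The symmetries of $P'$ act transitively on its claimants, so $\bar R_\sigma(P')\le2^{-r}$ for every $\sigma$.

Glue eight copies of $P'$, sharing the $r$ issues $(p,1)$. The glued problem $P$ has $9r+8$ issues. Consider an efficient allocation of $P$. In each copy, the claimant $\sigma=0$ has only private issues, so that copy receives at least $1$. A claimant whose vector has more than $r/4$ ones claims more than $r/4$ shared issues. These issues have total amount $r$, so such claimants receive at most $4$ together. The remaining claimants therefore receive at least $4$.

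By the binomial tail bound of Hoeffding (1963), at most $2^r\exp(-r/8)$ vectors have at most $r/4$ ones. If $\rho$ is the supremum in the statement and is finite, Lemma \ref{lem:avg} gives $4\le8\rho\exp(-r/8)$.
\end{proof}

CNA and NP satisfy three of the five axioms that characterize CPA. The last theorem shows that a fourth cannot be added.

\begin{theorem}\label{thm:axioms}
Let $R$ satisfy PEFF, ETE and NMS. If $R$ also satisfies GMA or CONS, then $\res(R,\Gamma)=\infty$ for some structure $\Gamma$ with two claimants, and $\pop_6(R)=\infty$. Under GMA, $\Gamma$ can be taken with width $1$, and already $\pop_3(R)=\infty$.
\end{theorem}
\begin{proof}
Fix an integer $K\ge2$. We treat the two axioms separately.

\emph{Case 1: $R$ satisfies GMA.} On one-issue problems with integer claims, $R$ is proportional. To see this, split all claims into units and apply PEFF, ETE and NMS, as in Lemma 1 of Acosta-Vega et al.\ (2022a).

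Let $P'$ have issues $1$ and $2$, each of amount $1$. Claimant $a$ has type $\{1,2\}$ and claim $K$. Claimant $b$ has type $\{1\}$ and claim $2$. This structure has width $1$. By GMA, $R_a(P')\ge K/(K+2)$, so $R_b(P')\le2/(K+2)$.

Obtain $P$ either by lowering $e_2$ to $1/2$, or by adding a claimant of type $\{2\}$ with claim $K$. In the second case the newcomer receives at least $1/2$, by GMA. In both cases $R_a(P)\le1/2$, and PEFF gives $R_b(P)\ge1/2$. Thus $L_R(P,P')\ge(K+2)/4$, which is unbounded in $K$.

\emph{Case 2: $R$ satisfies CONS.} We first construct a two-claimant problem with one very small award. Take three issues $o,p,q$, each of amount $1$. Take $K$ claimants of type $\{o,p\}$ and $K$ of type $\{o,q\}$, all with claim $2$. One of the two types receives at most $1/2$ in total. After exchanging the letters $p$ and $q$ if necessary, it is $\{o,q\}$. We call $p$ the \emph{winner} of the pair $\{p,q\}$. By ETE, each claimant of type $\{o,q\}$ receives the same award $\delta\le1/(2K)$.

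Let all claimants of that type but one, called $b$, leave with their awards. In the reduced problem, $p$ has amount $1$, while $o$ and $q$ have amount
\[
\theta=1-(K-1)\delta\in(1/2,1].
\]
This problem is in $\mathcal{MAC}$, so $b$ still receives $\delta$, by CONS. Issue $q$ is not exhausted, so PEFF implies that $o$ is. The other $K$ claimants therefore receive $\theta-\delta$ in total. Replace them by one of their number, $a$, with claim $2K$, and call the resulting problem $Q$. By NMS, $R_a(Q)=\theta-\delta$. Hence
\[
R_b(Q)\le\delta\le\frac1{2K}.
\]

For a resource pair, lower the amount of $p$ in $Q$ to $1/4$. Then $a$ receives at most $1/4$. Since $o$ or $q$ is exhausted, $b$ receives at least $\theta-1/4>1/4$. The loss factor is at least $K/2$, and the structure of $Q$ does not depend on $K$, up to isomorphism.

For a population pair, fix six issues. Carry out the construction for each of their fifteen pairs $\{p,q\}$, using a new issue $o$ and new claimants each time. Some issue $p$ is the winner of at least three pairs. The three corresponding problems $Q$ have only the issue $p$ in common, and it has amount $1$ in each. Their union $P$ is a problem with six claimants, and each of the three is a subproblem of it.

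In $P$, one of the three claimants $a$ receives at most $1/3$, because they all claim $p$. By PEFF, her partner $b$ receives at least $\theta-1/3>1/6$, where $\theta$ is the amount in their own subproblem. The loss factor for that subproblem is at least $K/3$.
\end{proof}

NMS cannot be dropped from this theorem. The constrained equal awards rule raises all awards at the same speed, and stops a claimant when she is fully paid or one of her issues is exhausted. It satisfies PEFF, ETE, GMA and CONS (Acosta-Vega et al., 2022a, Proposition 2). With $n$ claimants, it gives $j$ between $\mu_j/n$ and $\mu_j$, where $\mu_j=\min\{c_j,\min_{i\in\alpha(j)}e_i\}$. So its loss factors are at most $n$.

\section{Conclusions}\label{conc}

For a given structure of the more favorable problem, the loss of solidarity that efficiency imposes is exactly the width. It is the same for changes in resources and in population, and equal treatment of equals and non-manipulability by splitting add nothing to it. Requiring in addition a guaranteed minimum award, or consistency, makes the loss unbounded. The optimal rule CNA has a cost of its own: it favors claimants with smaller sets of issues and may award zero to others. NP always gives positive awards, and is nearly optimal in terms of the initial number of claimants.

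Theorem \ref{thm:n} also applies to bargaining with a variable population. The feasible set of a problem is compact, convex and comprehensive, and that of a subproblem is its projection. Hence every Pareto optimal bargaining solution, with disagreement point at the origin, induces an efficient rule and obeys the same lower bound.

Two questions remain open. One is the exact factor when at most $d$ claimants leave, which we have placed between $d/2$ and $d+2$ for $d\ge2$. The other is the base of the exponential growth in Proposition \ref{prop:issues}.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Acosta-Vega, R.K., Algaba, E., S\'anchez-Soriano, J. (2021). Multi-issue bankruptcy problems with crossed claims. \emph{Annals of Operations Research}, published online.
\item Acosta-Vega, R.K., Algaba, E., S\'anchez-Soriano, J. (2022a). On proportionality in multi-issue problems with crossed claims. arXiv:2202.09877.
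\item Acosta-Vega, R.K., Algaba, E., S\'anchez-Soriano, J. (2022b). On priority in multi-issue bankruptcy problems with crossed claims. arXiv:2205.00450.
\item Aumann, R.J., Maschler, M. (1985). Game theoretic analysis of a bankruptcy problem from the Talmud. \emph{Journal of Economic Theory} 36, 195--213.
\item Dilworth, R.P. (1950). A decomposition theorem for partially ordered sets. \emph{Annals of Mathematics} 51, 161--166.
\item Ghodsi, A., Zaharia, M., Hindman, B., Konwinski, A., Shenker, S., Stoica, I. (2011). Dominant resource fairness: fair allocation of multiple resource types. \emph{Proceedings of NSDI}.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
\item Kelly, F.P., Maulloo, A.K., Tan, D.K.H. (1998). Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{Journal of the Operational Research Society} 49, 237--252.
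\item Legrand, A., Touati, C. (2007). How to measure efficiency? INRIA Research Report 6216, arXiv:0706.1790.
\item Luce, R.D., Raiffa, H. (1957). \emph{Games and Decisions}. Wiley.
\item Nash, J.F. (1950). The bargaining problem. \emph{Econometrica} 18, 155--162.
\item O'Neill, B. (1982). A problem of rights arbitration from the Talmud. \emph{Mathematical Social Sciences} 2, 345--371.
\item Shen, Z., Gelauff, L., Goel, A., Korolova, A., Munagala, K. (2021). Robust allocations with diversity constraints. \emph{Advances in Neural Information Processing Systems} 34.
\item Sperner, E. (1928). Ein Satz \"uber Untermengen einer endlichen Menge. \emph{Mathematische Zeitschrift} 27, 544--548.
\item Thomson, W. (1983). The fair division of a fixed supply among a growing population. \emph{Mathematics of Operations Research} 8, 319--326.
\item Thomson, W. (1987). Individual and collective opportunities. \emph{International Journal of Game Theory} 16, 245--252.
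\item Thomson, W. (2019). \emph{How to Divide When There Isn't Enough}. Cambridge University Press.
\item Thomson, W., Lensberg, T. (1983). Guarantee structures for problems of fair division. \emph{Mathematical Social Sciences} 4, 205--218.
\end{list}

\end{document}
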